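\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{\mathfrak{n}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Wide Spiking Networks and Surrogate Gradient Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Initialisation schemes for spiking neural networks (SNNs) keep firing rates and gradient variances stable across layers. They presuppose that the surviving surrogate gradient points the right way. We prove that this fails in deep networks of leaky integrate-and-fire neurons. Our setting has Gaussian weights, stationary input spikes, membrane noise of any positive strength and a backward pass that does not differentiate the reset. The width and then the duration tend to infinity. Errors in the firing rate always receive the correct sign, but time-varying errors are rotated in phase by every layer. If the backward pass ignores the reset, then at any timestep sufficient depth makes the surrogate update an ascent direction on a band of frequencies. When all layers have the same statistics, half of every band is reversed in the limit of large depth. For Poisson inputs and a vanishing timestep, the rotation per layer at frequency $\omega$ tends in measure to $(\pi-\omega)/4$, whatever the surrogate and the neuron parameters, so three layers suffice. Whenever a frequency is reversed, online least-squares training on a clock input whose weights start at zero makes the loss grow exponentially, for every target and learning rate. Rescaling the surrogate cannot remove the reversal. Filtering it in time does.
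\end{abstract}

\section{Introduction}

Most deep spiking neural networks (SNNs) are trained with surrogate gradients \cite{neftci}. The derivative of the spike function is replaced by a bump around the threshold, and the reset is normally not differentiated \cite{zenke}. The method works well in shallow networks, but it becomes fragile as layers are added \cite{rossbroich}.

This fragility is usually attributed to initialisation. Perez-Nieves and Goodman \cite{png} choose the weight variance to reach a target firing rate, and then multiply the surrogate by a constant $\kappa$ which preserves the variance of the gradient. Along the way they explain the collapse of the firing rate at large timesteps by a random walk of the potential near the threshold. Other schemes stabilise the activity or the membrane statistics \cite{rossbroich,micheli,vos}. All of them control the \emph{size} of a signal. Whether a network can be trained also depends on the \emph{direction} of the gradient.

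Less is known about the direction. Yin et al.\ \cite{yin} proved that suitable surrogates give descent directions in a two-layer binary network with Gaussian data. Gygax and Zenke \cite{gygax} constructed a network of four sigmoid units in which the surrogate gradient has the wrong sign. Eilers et al.\ \cite{eilers} extended the neural tangent kernel \cite{jacot} to surrogate gradients, and their training theorem assumes that this kernel has a positive definite symmetric part. These three results concern units without memory or reset. In this paper we determine the sign of the alignment between the surrogate and true gradients in wide, noisy, leaky integrate-and-fire (LIF) networks with stationary input. Taking the width and then the duration to infinity, we obtain:

\begin{itemize}
\item \textbf{Reversal at any timestep.} The alignment is positive for constant errors (Theorem~\ref{th:rate}). With the backward pass of \cite{png}, it is negative on a band of frequencies once the depth exceeds a bound which is uniform over bounded gains and biases and does not depend on $\kappa$ (Theorem~\ref{th:any}). If all layers have the same statistics, the reversed fraction of every band tends to $1/2$ with depth (Theorem~\ref{th:half}).
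\item \textbf{A universal law at small timesteps.} For Poisson inputs the phase error per layer tends in measure to $(\pi-\omega)/4$, whether the reset is ignored or detached. The limiting set of reversed frequencies is nonempty exactly when there are at least three layers (Theorem~\ref{th:three}).
\item \textbf{Divergence and its correction.} In pattern generation from a clock input whose weights start at zero, one reversed frequency makes the training loss grow exponentially for every target (Theorem~\ref{th:diverge}). Replacing the number $\kappa$ by a temporal filter removes the reversal at every depth (Theorem~\ref{th:fix}).
\end{itemize}

Two ingredients are classical. A single LIF neuron driven by white noise responds to high frequencies with amplitude proportional to $\omega^{-1/2}$ and a lag of $\pi/4$ \cite{brunel,lindner}. An adaptive filter becomes unstable when its model of the error path is wrong by more than $\pi/2$ \cite{morgan}. Our contribution is to prove that these effects govern backpropagation in a deep spiking network. The noise there is coloured by the earlier layers, and we never assume that hidden spike trains are Poisson or that gradients are independent of the weights.

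\section{Background Theory}

This section fixes the model and the single-neuron quantities in which the results are expressed. Longer proofs are collected in the Supplementary Materials.

\subsection{Spiking Neural Networks}

Let $\Delta t$ be the timestep, $\tau$ the membrane time constant, $\alpha=e^{-\Delta t/\tau}$ and $\eps=1-\alpha$. In units where $V_r=0$ and $V_{th}=1$, a neuron with input current $h$ obeys
\begin{equation}\label{eq:lif}
v[t]=\alpha\,r(v[t-1])+h[t],\qquad s[t]=\one\{v[t]\ge1\},\qquad
r(v)=\begin{cases}v,&v<1,\\ \beta(v-1),&v\ge1.\end{cases}
\end{equation}
Thus $v$ is the before-reset potential. The reset is hard if $\beta=0$ and subtractive if $\beta=1$. All results cover both cases.

The network has $L$ layers of $n$ neurons and $n$ input neurons. It runs for $T$ steps from $v[0]=0$. With neurons as rows and times as columns, the currents and the output $f\in\R^T$ are
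\begin{equation}\label{eq:net}
h^{(l)}=\eps I_l+\frac{g_l}{\sqrt n}W^{(l)}s^{(l-1)}+\sigma\xi^{(l)}+\one\{l=1\}\,U,
\qquad f=\frac1{\sqrt n}\,(s^{(L)})^\top w .
\end{equation}
The entry $U_{it}$ is the weight onto neuron $i$ from a clock channel that spikes at time $t$. The gradient with respect to $U$ is therefore the error signal that reaches the first layer.

\begin{assumption}[Initialisation]\label{as:init}
The entries of $W^{(l)}$ and $w$ are independent standard Gaussians, and $U=0$. For some $\Lambda$ we have $0<g_l\le\Lambda$ and $|I_l|\le\Lambda$ for all $l$.
\end{assumption}

\begin{assumption}[Noise]
The entries of $\xi^{(l)}$ are independent standard Gaussians, drawn afresh on each trial, and $\sigma=\sigma_0\sqrt\eps$ with $\sigma_0>0$.
\end{assumption}

\begin{assumption}[Input]\label{as:input}
The input neurons carry i.i.d.\ labels, which are drawn once. Given the labels, their spike trains $s^{(0)}$ are independent across neurons and trials. Each is a stationary process whose law is set by its label, and the mean rate is positive.
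\end{assumption}

The main example is \emph{Poisson input}, where the label is a firing probability and the steps are independent. The weights, the noise and the input are independent. We write $\mathcal W$ for the initial weights together with the labels.

\subsection{Surrogate and true gradients}

The backward pass replaces the Jacobian $\partial s[t]/\partial h[u]$ of a neuron in layer $l$ by
\begin{equation}\label{eq:J}
J[t,u]=\kappa_l\,\psi(v[t])\,\alpha^{t-u}\prod_{u\le j<t}\chi(v[j]),\qquad t\ge u,
\end{equation}
and by zero for $t<u$.

\begin{assumption}[Backward pass]\label{as:back}
The scales $\kappa_l$ are positive. The surrogate $\psi\ge0$ is measurable and bounded, and it is bounded away from zero near the threshold. Either $\chi\equiv1$ (the reset is \emph{ignored}) or $\chi(v)=\one\{v<1\}$ (the reset is \emph{gated}).
\end{assumption}

The first choice is the backward pass of \cite{png}. It also results from detaching a subtractive reset from the computational graph. The second results from detaching a hard reset. Assumptions~\ref{as:init}--\ref{as:back} are in force throughout.

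Let $\J_l:\R^{n\times T}\to\R^T$ be the surrogate Jacobian of $f$ with respect to $h^{(l)}$, obtained from \eqref{eq:J} by the chain rule. For an error signal $e\in\R^T$, the true gradient of the expected loss $e\cdot f$ and the expected surrogate gradient are
\begin{equation}
G=\nabla_U\,\E[e\cdot f\mid\mathcal W],\qquad \widetilde G=\E[\J_1^\top e\mid\mathcal W].
\end{equation}
The noise makes $G$ well defined. If $\langle G,\widetilde G\rangle<0$, a small step along $-\widetilde G$ increases the expected loss.

\subsection{Stationary state of a wide layer}\label{sec:stat}

A layer is summarised by $K[k]=\E\,s[0]s[k]$ and $q=\E\rho^2$, where $\rho$ is the firing probability of a neuron given its label. Given $(K,q)$ for layer $l-1$, a typical neuron of layer $l$ receives
\begin{equation}\label{eq:mf}
h[t]=x[t]+\sigma\xi[t],\qquad x[t]=\eps I_l+Z+X[t].
\end{equation}
Here $Z\sim\mathcal N(0,g_l^2q)$ is the label of the neuron, and $X$ is an independent centred stationary Gaussian process with covariance $g_l^2(K-q)$. The neuron settles into a stationary state (Supplementary~\ref{s:forget}), which defines $(K,q)$ for layer $l$. Recursions of this kind have been studied numerically, for instance in \cite{dummer}.

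In the stationary state put $\rho(Z)=\E[s[0]\mid Z]$ and, for $k\ge0$,
\begin{equation}\label{eq:RB}
R_k(Z)=\frac1\sigma\E\big[s[k]\,\xi[0]\mid Z\big],\qquad
B_k(Z)=\alpha^k\,\E\Big[\psi(v[k])\prod_{0\le j<k}\chi(v[j])\;\Big|\;Z\Big].
\end{equation}
By Gaussian integration by parts, $R_k$ is the true response of the firing probability to a small current injected $k$ steps earlier. The backward pass uses $\kappa_lB_k$ in its place. Both sequences decay exponentially, uniformly in $Z$ (Supplementary~\ref{s:forget}). For a sequence $(a_k)$ we write $\hat a(\omega)=\sum_ka_kz^k$ with $z=e^{-i\omega}$, so $\omega$ is measured in radians per step. Define the real-analytic functions
\begin{equation}\label{eq:M}
m_l(\omega)=\E\Big[\hat R(\omega)\,\overline{\hat B(\omega)}\Big]\ \text{ in layer }l,
\qquad M=\kappa_1m_1\prod_{l=2}^L\kappa_lg_l^2\,m_l .
\end{equation}

\section{Surrogate Gradient Reversal}

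\subsection{Problem identification}

The function $M$ measures how well the two gradients agree at each frequency.

\begin{thm}\label{th:align}
There is a deterministic $T\times T$ matrix $\Theta$ such that $\langle G,\widetilde G\rangle\to e^\top\Theta e$ in probability as $n\to\infty$, for every $e$. If $e[t]=\cos\omega t$ with $\omega\in[0,\pi]$, then $e^\top\Theta e/|e|^2\to\Re M(\omega)$ as $T\to\infty$.
\end{thm}

\begin{proof}
See Supplementary~\ref{s:wide}.
\end{proof}

We call $\omega$ \emph{reversed} if $\Re M(\omega)<0$. The scales $\kappa_l$ affect only the modulus of $M$, so they have no influence on which frequencies are reversed. The phases of the layers, in contrast, add up. We first check that nothing goes wrong for a loss that depends only on spike counts.

\begin{thm}\label{th:rate}
In every layer $m_l(0)>0$. Hence $M(0)>0$ at every depth.
\end{thm}

\begin{proof}
Drive two neurons from rest with currents $h'\ge h$, and let $j$ be the spike count of the first minus that of the second. We claim that $j\ge0$ and $r(v')\ge r(v)-j$ at all times. If this holds at one step, then $v'\ge v-j$ at the next, so the second neuron cannot fire alone when $j=0$. For the subtractive reset the claim follows at once. For the hard reset it is clear if both neurons or neither fire. If only the first fires, then $r(v')=0>r(v)-1$. If only the second fires, then $r(v')=v'\ge1-j=r(v)-(j-1)$. This proves the claim.

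So $\rho(Z)$ is nondecreasing. It is positive, and it tends to $0$ as $Z\to-\infty$ because resets only lower the potential. Its derivative is $\sum_kR_k(Z)=\hat R(0)$, by the uniform decay of $R_k$. Thus $\hat R(0)\ge0$ almost everywhere, with strict inequality on a set of positive measure. Finally, $Z$ has a positive density and $\hat B(0)\ge B_0>0$.
\end{proof}

\subsection{Near misses at the threshold}

Suppose that a small current pushes a neuron over the threshold. The backward pass counts one extra spike. However, a neuron that narrowly misses the threshold often fires a moment later anyway, and the reset now cancels that later spike. The next lemma makes this exact. It is in the spirit of the stochastic derivatives of \cite{arya}.

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and let $a=v[0]-\sigma\xi[0]$. Put
\[
p(Z)=\E[\phi_\sigma(1-a)\mid Z],\qquad b(Z)=B_0(Z),\qquad Q_k(Z)=R_k(Z)-\alpha R_{k-1}(Z),
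\]
with $R_{-1}=0$. Here $p$ is the density of the before-reset potential at the threshold. For $k\ge1$ let $F_k(y)$ be the probability, given $x$, of a spike at time $k$ when $r(v[0])$ is set to $y$.

\begin{lem}\label{lem:flip}
We have $Q_0=p$ and, for $k\ge1$,
\begin{equation}\label{eq:flip}
Q_k(Z)=\E\big[\phi_\sigma(1-a)\,\big(F_k(0)-F_k(1)\big)-(1-\beta)\,s[0]\,F_k'(0)\;\big|\;Z\big].
\end{equation}
\end{lem}

\begin{proof}
By stationarity, $Q_k$ is the derivative at $d=0$ of $\E[s[k]\mid Z]$ when $d$ is added to $x[0]$ and $\alpha d$ is subtracted from $x[1]$. For $k=0$ this gives $p$. For $k\ge1$ the second change amounts to subtracting $d$ from $r(v[0])$. Given $x$ and $a$, the perturbed firing probability is therefore
\[
\int_{-\infty}^{1-d}\phi_\sigma(y-a)F_k(y)\,dy+\int_{1-d}^\infty\phi_\sigma(y-a)F_k\big(\beta(y-1)-(1-\beta)d\big)\,dy .
\]
The noise $\xi[1]$ makes $F_k$ smooth, with $|F_k'|\le1/\sigma$. Differentiating and averaging gives \eqref{eq:flip}.
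\end{proof}

\subsection{Reversal at any timestep}

If the reset is ignored, then $\hat B=b/(1-\alpha z)$, and so
\begin{equation}\label{eq:P}
m_l(\omega)=\frac{P_l(z)}{|1-\alpha z|^2},\qquad P_l(z)=\sum_{k\ge0}\E[b\,Q_k]\,z^k .
\end{equation}
Define the \emph{near-miss probability} of layer $l$ as
\begin{equation}
\gamma_l=\frac{\E\big[b(Z)\,\phi_\sigma(1-a)\,\one\{1-\alpha\le h[1]<1\}\big]}{\E\big[b(Z)\,\phi_\sigma(1-a)\big]} .
\end{equation}
This is the chance that a neuron at the threshold fires at the next step if it is not reset, and does not fire if it is.

\begin{thm}\label{th:any}
Suppose that the reset is ignored. If $\gamma_1+\dots+\gamma_L>2$, an open interval of frequencies is reversed. Moreover $\gamma_l\ge\gamma_*>0$, where $\gamma_*$ depends only on $\alpha,\sigma_0,\Lambda$ and $\psi$. Every network with $L>2/\gamma_*$ layers therefore has reversed frequencies.
\end{thm}

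\begin{proof}
The function $F_1(y)=\P(\alpha y+h[1]\ge1\mid x)$ is increasing. Lemma~\ref{lem:flip} then gives $P_l(0)>0$ and $P_l'(0)\le-\gamma_lP_l(0)$. The product $P=\prod_lP_l$ has real coefficients. As in Carath\'eodory's coefficient inequality,
\[
\frac1\pi\int_0^\pi(1+\cos\omega)\Re P(e^{-i\omega})\,d\omega=P(0)+\frac{P'(0)}2\le P(0)\Big(1-\frac12\sum_l\gamma_l\Big)<0 .
\]
So $\Re P$ is negative on an interval, and $\Re M$ has the same sign.

The denominator of $\gamma_l$ is at most $\sup\psi/\sigma$. Let $a'$ be a copy of $a$ that is independent of everything else given $Z$. The numerator is the expectation of
\[
(\psi*\phi_\sigma)(a')\;\phi_\sigma(1-a)\int_{1-\alpha}^1\phi_\sigma(y-x[1])\,dy,
\]
which is a fixed positive continuous function of $(a',a,x[1])$. Since $|r(v)|\le|v|$, we have $|v[t]|\le\sum_{k\ge0}\alpha^k|h[t-k]|$, and $\E|h[t]|\le2\Lambda+\sigma$. By Markov's inequality the triple lies in a fixed compact set with probability at least $1/2$. This bounds the numerator from below.
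\end{proof}

For orientation, take the parameters of the gradient experiment in \cite{png}, where $\Delta t=1$\,ms, and approximate the input by white noise. Then $\gamma_l\approx0.45$, and the condition holds from five layers on. This estimate is heuristic and is not used below.

An ideal initialisation would give all layers identical statistics. We call the network \emph{depth-invariant} if $g_l=g$ and $I_l=I$ for all $l$, and the input statistics $(K,q)$ are a fixed point of the recursion in Section~\ref{sec:stat}. Such an input exists for every $g$ and $I$ (Supplementary~\ref{s:forget}). In this case the reversal reaches arbitrarily slow signals.

\begin{thm}\label{th:half}
Suppose that the reset is ignored and the network is depth-invariant. In every interval of positive length in $[0,\pi]$, the fraction of reversed frequencies tends to $1/2$ as $L\to\infty$.
\end{thm}

\begin{proof}
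All $m_l$ equal one function $m$, and $M$ is a positive multiple of $m^L$. Suppose that the analytic function $\Im(m'\overline m)$ vanishes identically. Then $\arg m$ is constant near $0$, where $m(0)>0$, so $m$ is real everywhere by analyticity. By \eqref{eq:P} this gives $\sum_k\E[bQ_k]\sin k\omega\equiv0$, which contradicts $\E[bQ_1]<0$.

Outside a finite set, therefore, $m\ne0$ and $\arg m$ has nonzero derivative. If $\omega$ is uniform on an interval, $\arg m(\omega)$ has a density. By the Riemann--Lebesgue lemma, $L\arg m(\omega)$ modulo $2\pi$ converges in law to the uniform distribution.
\end{proof}

\subsection{Near misses as a random walk}

Refining the timestep cures firing rate collapse \cite{png}. It does not cure gradient reversal. For small $\Delta t$, the potential after a near miss behaves like a symmetric random walk started at the threshold. Let $c_k$ be the probability that such a walk first exceeds its starting point at step $k$. The theorem of Sparre Andersen \cite[Section XII.7]{feller} states that, for every continuous symmetric step distribution,
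\begin{equation}\label{eq:SA}
1-\sum_{k\ge1}c_kz^k=\sqrt{1-z}.
\end{equation}
The left side is the spike that is gained minus the spike that is cancelled. The backward pass thus omits half a time derivative in each layer.

\begin{thm}\label{th:three}
Fix $L,\tau,\sigma_0,\Lambda$ and $\psi$, and let the reset be ignored or gated. Let the input be Poisson with firing probabilities at most $\Lambda\eps$. The values $g_l$, $I_l$ and $\kappa_l$ may depend on $\Delta t$. As $\Delta t\to0$, in every layer
\begin{equation}\label{eq:law}
\frac{|1-\alpha z|^2\,m_l(\omega)}{\E[p\,b]}\longrightarrow\sqrt{1-e^{-i\omega}}\qquad\text{in }L^1(0,\pi).
\end{equation}
Consequently $\arg m_l\to(\pi-\omega)/4$ in measure, and the set of reversed frequencies converges in measure to
\[
\Big\{\omega\in(0,\pi):\ \cos\frac{L(\pi-\omega)}4<0\Big\}.
\]
This set is empty for $L\le2$, equals $(0,\pi/3)$ for $L=3$, and has positive measure for every $L\ge3$.
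\end{thm}

\begin{proof}
The limit \eqref{eq:law} is proved in Supplementary~\ref{s:small}. The rest follows from \eqref{eq:M} and the identity $1-e^{-i\omega}=2\sin(\omega/2)\,e^{i(\pi-\omega)/2}$.
\end{proof}

\section{Divergence of training on SNNs}

One might hope to avoid the problem by choosing a target with no power at the reversed frequencies. This fails, because the variability of the network's own output excites them.

Fix a deterministic target $y\in\R^T$. At step $k=1,2,\dots$ we run a fresh trial, observe the residual $e^k=f-y$, and update \emph{all} weights along the surrogate gradient of $\frac12|e^k|^2$. The learning rate is $\eta>0$ for $U$. For $W^{(l)}$ and $w$, which are shared by all $T$ timesteps, it is $\eta'/T$ with $\eta'\ge0$. Let $\mathbf K$ and $\mathbf C$ be the limits as $n\to\infty$ of the covariance of the untrained output within a trial and between two trials.

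\begin{lem}\label{lem:train}
As $n\to\infty$, the residuals of any finite number of steps converge jointly in law to
\begin{equation}\label{eq:train}
e^k=(\mathrm{Id}-H)^{k-1}(\zeta-y)+\nu^k-\sum_{j<k}H(\mathrm{Id}-H)^{k-1-j}\nu^j .
\end{equation}
Here $\zeta\sim\mathcal N(0,\mathbf C)$ and $\nu^j\sim\mathcal N(0,\mathbf K-\mathbf C)$ are independent. The matrix $H$ is deterministic. The entries of $H-\eta\Theta$ are uniformly $O(1/T)$, and they vanish if $\eta'=0$.
\end{lem}

\begin{proof}
See Supplementary~\ref{s:train}.
\end{proof}

\begin{thm}\label{th:diverge}
Suppose that some frequency is reversed. For all $\eta>0$ and $\eta'\ge0$ there are $c>0$ and $\Gamma>1$ such that, for every $k\ge2$ and every choice of targets,
\[
\liminf_{T\to\infty}\ \liminf_{n\to\infty}\ \frac1T\,\E|e^k|^2\ \ge\ c\,\Gamma^k .
\]
In particular this holds when $L>2/\gamma_*$ in Theorem~\ref{th:any}, and when $L\ge3$ and $\Delta t$ is small enough in Theorem~\ref{th:three}.
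\end{thm}

\begin{proof}
Let $\bar{\mathbf R}$ be the mean response matrix of the last layer. Supplementary~\ref{s:wide} shows that $\mathbf K-\mathbf C\succeq\sigma^2\bar{\mathbf R}\bar{\mathbf R}^\top$, and that $\Theta$ and $\bar{\mathbf R}$ are nearly Toeplitz with symbols $M$ and $\E\hat R$. Keep only the independent term $j=1$ in \eqref{eq:train}. By Fatou's lemma,
\[
\liminf_n\E|e^k|^2\ge\sigma^2\big\|H(\mathrm{Id}-H)^{k-2}\bar{\mathbf R}\big\|_F^2 .
\]
These matrices have bounded operator norm and $\|H-\eta\Theta\|_F=O(1)$. The right side divided by $T$ therefore converges to
\[
\frac{\sigma^2}\pi\int_0^\pi|\eta M|^2\,|1-\eta M|^{2k-4}\,|\E\hat R|^2\,d\omega .
\]
The analytic function $\E\hat R$ has constant coefficient $\E p>0$, so it has finitely many zeros. Choose a closed interval of reversed frequencies that avoids them. On it $|1-\eta M|\ge1+\eta|\Re M|>1$, which gives the bound.
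\end{proof}

\section{General correction strategy}

The correction in \cite{png} is a number, so it can only change the modulus of $M$. We replace it by a filter. Let $\kappa_l[k]$, $k\in\mathbb Z$, be a real sequence with exponential decay. In \eqref{eq:J}, replace the factor $\kappa_l$ by left multiplication with the matrix $(\kappa_l[t-t'])_{t,t'}$. This adds one temporal convolution per layer to the backward pass and leaves the forward pass unchanged. Theorem~\ref{th:align} and Lemma~\ref{lem:train} then hold with $\overline{\hat\kappa_l}$ in place of $\kappa_l$ in \eqref{eq:M} (Supplementary~\ref{s:wide}).

\begin{thm}\label{th:fix}
\begin{enumerate}
\item Take $\hat\kappa_l=m_l$ or, if the reset is ignored, the one-sided filter $\hat\kappa_l=P_l$. Then $M\ge0$ at every depth and timestep, and $M$ has finitely many zeros.
\item With these filters let $\eta'=0$, $\eta\max M\le1$ and $y[t]=\cos\omega_0t$, where $M(\omega_0)>0$. The limiting residuals \eqref{eq:train} satisfy
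\[
\limsup_{k\to\infty}\lim_{T\to\infty}\frac1T\E|e^k|^2\le(1+\eta\max M)\,(K[0]-q).
\]
Here $(K,q)$ belongs to layer $L$, so $K[0]-q$ is the trial-to-trial variance of the output.
\item In a depth-invariant network, a common filter $\kappa$ avoids reversal at all depths if and only if $m\,\overline{\hat\kappa}\ge0$ everywhere.
\item In the setting of Theorem~\ref{th:three}, the filter $\hat\kappa_l=\sqrt{1-\alpha z}$ makes the measure of the reversed set tend to zero, for every fixed $L$.
\end{enumerate}
\end{thm}

\begin{proof}
For (1), each factor of $M$ is a positive multiple of $|m_l|^2$ or of $|1-\alpha z|^2|m_l|^2$, and $m_l$ is analytic with $m_l(0)>0$.

For (2), let $\mu$ be the spectral measure of $K-q$, whose mass is $K[0]-q$. By \eqref{eq:train} and Supplementary~\ref{s:wide}, the inner limit is at most
\[
(1-\eta M(\omega_0))^{2k-2}+q\,(1-\eta M(0))^{2k-2}+\int\Big(1+\sum_{j\ge0}(\eta M)^2(1-\eta M)^{2j}\Big)d\mu .
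\]
The series equals $\eta M/(2-\eta M)\le\eta M$.

For (3), all powers of a complex number have nonnegative real part if and only if the number is real and nonnegative. Finally, (4) follows from \eqref{eq:law}, since $\sqrt{1-\alpha z}\to\sqrt{1-z}$ uniformly.
\end{proof}

These conclusions survive multiplication of each filter by a positive constant. The overall scale is thus still available for controlling the gradient variance.

\section{Discussion and Conclusions}

Stable firing rates and stable gradient variances do not make a deep SNN trainable. In our setting the surrogate gradient has the correct sign for rate errors at any depth, while its error about timing accumulates from layer to layer. The cause is the behaviour of the potential close to the threshold, which is also behind firing rate collapse. The forward pass at a large timestep misses crossings that happened. The backward pass counts as new some spikes that would have happened anyway.

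The results have several restrictions. They require membrane noise and a stationary state, which is why the clock weights start at zero. With a strong time-locked input at initialisation, the upper layers could learn temporal structure themselves and might mask a reversed gradient in the lower ones. The width and the duration tend to infinity before the number of training steps, so Theorem~\ref{th:diverge} does not describe the eventual fate of a fixed finite network. For the gated reset we prove reversal only at small timesteps, and we do not treat backward passes that differentiate the reset through the surrogate. Convergence in measure in Theorem~\ref{th:three} also leaves open a vanishing band of reversed frequencies for one or two layers.

The work is analytical, and the benefit of the filters on real data has not been tested. They can be estimated from forward activity alone, because \eqref{eq:RB} expresses $R_k$ as a spike-triggered average of the injected noise.

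\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\noindent\textbf{\huge Supplementary Materials}

\section{Stationary state of a noisy neuron}\label{s:forget}

\begin{lem}\label{lem:forget}
There are $C$ and $\lambda<1$, depending only on $\alpha$ and $\sigma$, with the following property. For any deterministic $x$, two neurons with currents $x+\sigma\xi$ and $x+\sigma\xi'$ and initial potentials $v,v'$ can be coupled so that they agree from time $t$ on, except with probability at most $C(1+|v-v'|)\lambda^t$.
\end{lem}

\begin{proof}
We use a weighted distance as in \cite{hairer}. Let $d=|v-v'|>0$. The map $r$ is a $1$-Lipschitz function minus $\one\{v\ge1\}$. The next potentials are therefore Gaussians of variance $\sigma^2$ whose means differ by at most $\alpha d+1$. Couple them maximally. When they differ they lie on opposite sides of the midpoint of the means, in the order of the means. Hence the new distance $d'$ satisfies $\E d'\le\alpha d+1$.

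If $d\le2/\eps$, the potentials meet with probability at least some $2c>0$. Put $D(d)=\one\{d>0\}+cd$. For $d\le2/\eps$ we get $\E D(d')\le1-c+\alpha cd$. For $d>2/\eps$ we get $\E D(d')\le1+(1-\eps/2)cd$. In both cases $\E D(d')\le\lambda D(d)$ for a fixed $\lambda<1$. Iterate, using the same noise once the neurons have met.
\end{proof}

We use three consequences.

\emph{Decay.} Resampling $\xi[u]$ moves $v[u]$ by $\sigma$ times a difference of two standard Gaussians. The lemma then gives $|\E[s[t]\xi[u]\mid x]|\le C\lambda^{t-u}$ for $t\ge u$, uniformly in $x$. So $R_k$ decays exponentially, uniformly in $Z$. For $B_k$ this is immediate.

\emph{Stationarity.} Start the neuron \eqref{eq:mf} from rest at time $-N$. Since $|v[t]|\le\sum_k\alpha^k|h[t-k]|$ has bounded mean, the joint law of $x$ and any finite stretch of $(v,\xi)$ converges in total variation as $N\to\infty$. The limit is the stationary state.

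\emph{Continuity.} Consider the expectation of a bounded function of finitely many potentials, in one trial or in two trials that share $Z$, possibly multiplied by one noise variable. Restarting the neurons from rest $N$ steps earlier changes it by an amount that is exponentially small in $N$. This is uniform over Gaussian inputs with bounded means and variances, stationary or not. After the restart the expectation involves finitely many currents, whose covariance is at least $\sigma^2\mathrm{Id}$, and it is continuous in that covariance. Such expectations are therefore continuous under entrywise convergence of the input covariances.

In particular, the layer recursion is continuous on the set of $(K,q)$ with $q\ge0$, $K-q$ positive semidefinite and $K[0]\le1$. This set is convex, is compact in the product topology, and is mapped into itself. The Schauder--Tychonoff theorem gives a fixed point. The corresponding stationary neuron, with label $Z$, supplies a depth-invariant input that satisfies Assumption~\ref{as:input}.

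\section{Proofs on the wide limit}\label{s:wide}

Fix $T$. We first define finite-horizon versions of the objects in Section~\ref{sec:stat}. Let $\mathbf K_0$ and $\mathbf C_0$ be the $T\times T$ second moments of an input spike train within a trial and between trials. In layer $l$ let $h=\eps I_l+\mathbf Z+\mathbf X+\sigma\xi$, with independent $\mathbf Z\sim\mathcal N(0,g_l^2\mathbf C_{l-1})$ and $\mathbf X\sim\mathcal N(0,g_l^2(\mathbf K_{l-1}-\mathbf C_{l-1}))$. Put
\[
\mathbf K_l=\E\,ss^\top,\quad \mathbf C_l=\E\big[\E[s|\mathbf Z]\,\E[s|\mathbf Z]^\top\big],\quad
\mathbf R=\sigma^{-1}\E[s\xi^\top|\mathbf Z],\quad \mathbf B=\E[J|\mathbf Z].
\]
In the last layer write $\mathbf K=\mathbf K_L$, $\mathbf C=\mathbf C_L$ and $\bar{\mathbf R}=\E\mathbf R$. The inequalities of Bessel and Jensen give $\mathbf K-\mathbf C\succeq\sigma^2\E\mathbf R\mathbf R^\top\succeq\sigma^2\bar{\mathbf R}\bar{\mathbf R}^\top$.

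Run finitely many independent trials of the initial network, indexed by superscripts. Given deterministic symmetric $T\times T$ matrices $A_1,\dots,A_L$, define for $j<k$
\[
Y^{jk}=\frac1\sigma\sum_l\J_l^{\,j}\big(\xi^{(l),k}A_l\big)\in\R^T .
\]
This sends the noise of trial $k$ forwards through the surrogate Jacobians of trial $j$. No transposed weight matrix occurs, which is why we need no independence assumption on gradients.

\begin{lem}\label{lem:wide}
As $n\to\infty$, $n^{-1}(s^{(l),j})^\top s^{(l),k}\to\mathbf C_l$ in probability for $j\ne k$. The vectors $f^k$ and $Y^{jk}$ converge jointly, in law and with all moments, to a centred Gaussian family in which:
\begin{enumerate}
\item $\E f^k(f^k)^\top=\mathbf K$, and $\E f^j(f^k)^\top=\mathbf C$ for $j\ne k$;
\item the block $(Y^{jk})_{j<k}$ is uncorrelated with the other blocks and with $f^i$ for $i\ne k$;
\item $\E f^k(Y^{jk})^\top=\Theta_L$, where $\Theta_0=0$ and
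\begin{equation}\label{eq:rec}
\Theta_l=\E\big[\mathbf R\,(A_l+g_l^2\Theta_{l-1})\,\mathbf B^\top\big].
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
We follow the usual induction for Gaussian process limits \cite{matthews}. Define tangent spikes $\dot s$ and tangent currents $\dot h$ by $\dot s^{(0),jk}=0$ and
\[
\dot h^{(l),jk}=\frac{g_l}{\sqrt n}W^{(l)}\dot s^{(l-1),jk}+\frac1\sigma\xi^{(l),k}A_l,\qquad
\dot s_i^{(l),jk}=J\big(h_i^{(l),j}\big)\,\dot h_i^{(l),jk}.
\]
Then $Y^{jk}=n^{-1/2}(\dot s^{(L),jk})^\top w$.

Given the lower layers, the vectors $(h_i,\dot h_i)$ of all currents of neuron $i$ are i.i.d.\ Gaussian. Their covariance $\Sigma$ is a fixed matrix plus $g_l^2$ times the empirical second moments of $(s,\dot s)$ in layer $l-1$. The expected second moments of $(s_i,\dot s_i)$ are continuous in $\Sigma$. Indeed, $s$ and $J$ are bounded functions of $h_i$, the covariance of $h_i$ is at least $\sigma^2\mathrm{Id}$, and conditional moments of $\dot h_i$ given $h_i$ are polynomials whose coefficients are continuous in $\Sigma$. By Chebyshev's inequality and induction, the empirical second moments converge in probability to constants. Since $J$ is bounded, the same induction bounds all their moments uniformly in $n$. The outputs are conditionally Gaussian given the last layer. This proves the convergence and (1).

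At finite $n$, $\dot s^{jk}$ is linear in the noise of trial $k$, with coefficients that depend only on the weights and on trial $j$. It is thus uncorrelated with everything that does not involve trial $k$. This gives (2), where for two blocks we average over the later trial.

For the same reason, in the limit $\dot h^{jk}$ is uncorrelated with $h^j$, while $\operatorname{Cov}(h^k,\dot h^{jk})=A_l+g_l^2\Theta_{l-1}$. The currents $h^j$ and $h^k$ can be realised as conditionally independent given a common $\mathbf Z$. Gaussian integration by parts of $\dot h^{jk}$ in $\E[s^k(\dot h^{jk})^\top J(h^j)^\top]$ then gives \eqref{eq:rec}.
\end{proof}

Call a sequence of real $T\times T$ matrices $A$ \emph{nearly Toeplitz with symbol $\hat a$} if two conditions hold. First, $|A[t,u]|\le C\lambda^{|t-u|}$ for some fixed $C$ and $\lambda<1$. Second, $A[t+k,t]\to a_k$ for each $k$ as $t$ and $T-t$ tend to infinity. Such matrices have bounded operator norm. By dominated convergence, sums, products and transposes are again nearly Toeplitz, with the sum, product and conjugate as symbols. Likewise, for $e[t]=\cos\omega t$,
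\begin{equation}\label{eq:toep}
\frac{e^\top Ae}{|e|^2}\to\Re\hat a(\omega),\qquad \frac1T\operatorname{tr}(A\Sigma A^\top)\to\int|\hat a|^2d\mu .
\end{equation}
In the second limit, $\Sigma$ is any sequence of covariance matrices whose entries are bounded and converge in the same sense to a sequence with spectral measure $\mu$.

\begin{proof}[Proof of Theorem~\ref{th:align}]
Take $A_1=\mathrm{Id}$ and $A_l=0$ for $l>1$, and put $\Theta=\Theta_L$. Since $U$ and $\sigma\xi^{(1)}$ enter only through their sum, $G=\sigma^{-1}\E[(e\cdot f)\,\xi^{(1)}\mid\mathcal W]$. Hence
\[
\langle G,\widetilde G\rangle=\E\big[(e\cdot f^2)(e\cdot Y^{12})\mid\mathcal W\big].
\]
The mean of this variable tends to $e^\top\Theta e$. Its second moment is
\[
\E\big[(e\cdot f^2)(e\cdot Y^{12})(e\cdot f^4)(e\cdot Y^{34})\big],
\]
which tends to $(e^\top\Theta e)^2$ by Lemma~\ref{lem:wide} and Wick's formula. This proves the first claim.

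Now use the continuity statement of Supplementary~\ref{s:forget} and induction on $l$. As $t\to\infty$ we get $\mathbf K_l[t+k,t]\to K[k]$, $\mathbf C_l[t+k,t]\to q$ and $\E\mathbf R[t+k,t]\to\E R_k$, and also
\[
\E\big[\mathbf R[t+k,t+k-i]\;\mathbf B[t,t-j]\big]\to\kappa_l\,\E[R_iB_j].
\]
The entries of $\mathbf R$ and $\mathbf B$ decay exponentially away from the diagonal, uniformly in $\mathbf Z$. So the map $A\mapsto\E[\mathbf RA\mathbf B^\top]$ preserves nearly Toeplitz matrices and multiplies their symbols by $\kappa_lm_l$. Thus $\Theta$ has symbol $M$, and \eqref{eq:toep} proves the second claim.
\end{proof}

If $\kappa_l$ is a filter, $J$ is still bounded, so Lemma~\ref{lem:wide} is unchanged. The right side of \eqref{eq:rec} acquires the transposed filter matrix as a right factor, and that matrix has symbol $\overline{\hat\kappa_l}$.

\section{Proof of the training dynamics}\label{s:train}

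We use the following form of Le Cam's lemmas \cite[Lemma 6.4 and Theorem 6.6]{vaart}. Suppose that $\mathbb Q_n$ has density $V_n$ with respect to $\P_n$, that $(X_n,V_n)\to(X,V)$ in law under $\P_n$, and that $\E V=1$. Then under $\mathbb Q_n$ the law of $X_n$ converges to $\E[\one\{X\in\cdot\}V]$.

\begin{proof}[Proof of Lemma~\ref{lem:train}]
On trial $k$, the accumulated weight changes add a current $d^{l,k}$ to layer $l$. It depends only on the initial weights, the inputs, the earlier trials and the lower layers of trial $k$. The trained network has the same potentials as the initial network with noise $\xi+d/\sigma$. Let $\P_n$ be the law of independent trials of the initial network. Under $\P_n$, define the weight changes, the residuals and $d$ as the functions of the trajectories that the algorithm prescribes. The law of the training trajectories then has density
\[
V_n=\exp\sum_{k,l}\Big(\frac{\langle d^{l,k},\xi^{(l),k}\rangle}\sigma-\frac{\|d^{l,k}\|_F^2}{2\sigma^2}\Big).
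\]

We now work under $\P_n$, where $f^k$ and $\J_l^k$ refer to the initial weights. The operator norms of $W^{(l)}/\sqrt n$, $w/\sqrt n$ and $s^{(l)}/\sqrt n$ are bounded in probability. By induction on $k$, so are the residuals and the Frobenius norms of all weight changes. The surrogate Jacobians with updated weights therefore differ from $\J^k_l$ by $O_\P(n^{-1/2})$. Writing out the updates and using the first claim of Lemma~\ref{lem:wide} gives
\[
d^{l,k}=-\sum_{j<k}\big((\J_l^{\,j})^\top e^j\big)A_l+o_\P(1),\qquad
e^k=f^k-y-\frac{\eta'}T\mathbf C\sum_{j<k}e^j+o_\P(1),
\]
where $A_l=\eta\one\{l=1\}\mathrm{Id}+(\eta'/T)\,g_l^2\,\mathbf C_{l-1}$ and the errors are in Frobenius norm. The error in $d^{l,k}$ is independent of $\xi^{(l),k}$, so it contributes $o_\P(1)$ to $\log V_n$. Hence
\[
\log V_n=-\sum_k\Big(\sum_{j<k}e^j\cdot Y^{jk}+\frac12\sum_{i,j<k}(e^i)^\top\Omega_n^{ij}e^j\Big)+o_\P(1).
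\]
Here $\Omega_n^{ij}$ is the conditional expectation of $Y^{ik}(Y^{jk})^\top$ given $\mathcal W$ and the trials before $k$. It converges in probability to the limiting covariance of $Y^{ik}$ and $Y^{jk}$. Indeed its mean converges. The second moments of its entries can be written with two later trials, and they factorise in the limit by Lemma~\ref{lem:wide}(2).

In the limit, write $f^k$ as its regression on the block $(Y^{jk})_{j<k}$ plus a remainder. By Lemma~\ref{lem:wide}(2), the blocks are independent of each other and of all the remainders. Given the remainders, $V$ is a product of successive exponential tilts of the blocks, each determined by the earlier blocks. So $\E V=1$, and the $k$th tilt shifts $f^k$ by $-\Theta_L\sum_{j<k}e^j$. Under the tilted law, the vectors $f^k+\Theta_L\sum_{j<k}e^j$ thus have the original joint law of the $f^k$, which is that of $\zeta+\nu^k$. With $H=\Theta_L+(\eta'/T)\mathbf C$ we obtain
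\[
e^k=\zeta+\nu^k-y-H\sum_{j<k}e^j,
\]
whose solution is \eqref{eq:train}. Finally, \eqref{eq:rec} is linear in the $A_l$, the entries of $\mathbf C_l$ lie in $[0,1]$, and the rows of $\mathbf R$ and $\mathbf B$ are uniformly summable. This gives the claim about $H-\eta\Theta$.
\end{proof}

\section{Proofs on the small timestep limit}\label{s:small}

We work in the stationary state under the hypotheses of Theorem~\ref{th:three}. Put $\ell=\log(1/\eps)$. We write $A\lesssim B$ if $A\le\ell^CB$ for small $\eps$. Constants $c,C>0$ depend only on the fixed parameters. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(\eps^j)$ for every $j$. The symbol $\negl$ denotes any nonnegative quantity whose expectation is $O(\eps^j)$ for every $j$. A Gaussian variable lies within $\ell$ standard deviations of its mean w.o.p.

\subsection{Spike times are unpredictable at the scale of one step}

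For a given layer let $\bar\rho=K[0]$, and let $S$ be the spike count in $\lceil1/\eps\rceil$ steps. Let $D$ be the least mean square error in predicting $s[t]$ from the label and the earlier spikes.

\begin{lem}\label{lem:reg}
In every layer $0\le l\le L$,
\begin{equation}\label{eq:reg}
\E S^2\lesssim1,\qquad \bar\rho-D\lesssim\eps^{13/12}.
\end{equation}
For $l\ge1$ we also have $\bar\rho\ge c\eps$, and there is $\delta\lesssim\sqrt\eps$ such that w.o.p., on $|t|\le1/\eps$,
\begin{equation}\label{eq:good}
|h[t]|\le\delta,\quad v[t]<1+\delta,\quad r(v[t])<1,\quad\text{and spikes are at least }1/(2\delta)\text{ steps apart.}
\end{equation}
\end{lem}

\begin{proof}
The Poisson input satisfies \eqref{eq:reg}, with $\bar\rho-D\le\Lambda^2\eps^2$. Suppose that layer $l-1$ does. Its firing probability is then $\lesssim\eps$, so $h[t]$ has variance $\lesssim\eps$. Hence for some $\delta\lesssim\sqrt\eps$, w.o.p.\ $|h[t]|\le\delta$ and $|v[t]|\le\sum_k\alpha^k|h[t-k]|\lesssim\eps^{-1/2}$ on $|t|\le2/\eps$. While $v\ge1$, the potential drops by at least $1-\delta$ per step, so it falls below $1$ before time $-1/\eps$. From then on $v<1+\delta$, each reset leaves a value in $[0,\delta)$, and the positive part of the potential grows by at most $\delta$ per step. This proves \eqref{eq:good}.

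The reset-free potential $u[t]=\sum_{k\ge0}\alpha^kh[t-k]$ is Gaussian with mean $I_l$. Its variance is at least $\sigma_0^2/2$. It is also $\lesssim1$, by \eqref{eq:reg} and Minkowski's inequality over windows of $\lceil1/\eps\rceil$ steps. Moreover
\[
u[t]=v[t]+\sum_{k\ge1}\alpha^k\big(v-r(v)\big)[t-k],\qquad v-r(v)\ge s .
\]
At the last spike of a window this gives $u[t]\ge cS$. So $S\le C\max|u|$ over the window, and $\E S^2\lesssim1$. The same identity and \eqref{eq:good} give $c\le\E(u[0]-1)_+\le2\bar\rho/\eps+\negl$. Hence $c\eps\le\bar\rho\lesssim\eps$.

It remains to bound $D$. Let $N_1=\lfloor\eps^{-1/3}\rfloor$, and let $\mathcal G$ be generated by $Z$, the whole of $x$, and the potentials up to time $0$. Let $\theta\ge1$ be the first spike time after $0$, and put
\[
\pi_t=\P(\theta=t\mid\mathcal G),\qquad \Pi_t=\P(\theta\ge t\mid\mathcal G),\qquad N_1<t\le2N_1 .
\]
On $\{\theta\ge t\}$ any predictor of $s[t]$ coincides with a $\mathcal G$-measurable variable. Therefore $D\ge\E[\pi_t-\pi_t^2/\Pi_t]$. By \eqref{eq:good}, $\E\pi_t\ge\bar\rho-\negl$.

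If $\theta=t$ and \eqref{eq:good} holds, the reset-free evolution from $r(v[0])$ lies in $[1,1+\delta)$ at time $t$. Given $\mathcal G$, that evolution is Gaussian with variance at least $\sigma^2N_1/2$. So w.o.p.\ $\pi_t\le\pi_*$ for a number $\pi_*\lesssim\eps^{1/6}$.

Split the sum over $t$ according to whether $\Pi_t\ge\sqrt{\pi_*}$. Such terms satisfy $\pi_t^2/\Pi_t\le\sqrt{\pi_*}\,\pi_t$. The others add up to at most $\sqrt{\pi_*}$, and they occur only if $\P(\theta\le2N_1\mid\mathcal G)\ge1/2$. Thus
\[
\E\sum_t\pi_t^2/\Pi_t\le3\sqrt{\pi_*}\;\P(\theta\le2N_1)+\negl\le6\sqrt{\pi_*}\,N_1\bar\rho+\negl .
\]
Averaging over $t$ gives $\bar\rho-D\le6\sqrt{\pi_*}\,\bar\rho+\negl\lesssim\eps^{13/12}$.
\end{proof}

\subsection{Approximation by a random walk}

Fix a layer $l\ge1$. Let $\F_t$ be generated by $Z$ and by $x,\xi,v$ up to time $t$. Put $\bar h[t]=\E[h[t]\mid\F_{t-1}]$. By causality this is the linear prediction of $x[t]$ from $Z$ and the past of $x$. The innovation $h[t]-\bar h[t]$ is independent of $\F_{t-1}$ and has law $\mathcal N(0,\varsigma^2)$, where $\sigma\le\varsigma\lesssim\sqrt\eps$.

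The Gaussian family $(Z,x-\eps I_l)$ has the same second moments as $g_l(\rho,s)$ in layer $l-1$. A linear predictor is no better than the best predictor, so \eqref{eq:reg} gives
\begin{equation}\label{eq:drift}
\E\,\bar h[t]^2\lesssim\eps^{13/12}.
\end{equation}

\begin{lem}\label{lem:walk}
For $|y|\le1$ let $V^y[t]=\alpha^ty+\sum_{j=1}^t\alpha^{t-j}h[j]$. W.o.p., and uniformly in $y$, the conditional law of $(V^y[t])_{t\le\eps^{-1/24}}$ given $\F_0$ is within total variation distance $\lesssim\eps^{1/48}$ of a random walk from $y$ with $\mathcal N(0,\varsigma^2)$ steps.
\end{lem}

\begin{proof}
Each increment is the innovation plus the predictable drift $\bar h[t]-\eps V^y[t-1]$. By \eqref{eq:drift} and Gaussian tails, the conditional second moment of this drift given $\F_0$ is $\lesssim\eps^{13/12}$ w.o.p. By the chain rule and convexity, the relative entropy is at most the sum of these moments divided by $2\varsigma^2$, which is $\lesssim\eps^{1/24}$. Pinsker's inequality completes the proof.
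\end{proof}

\begin{lem}\label{lem:smooth}
Let $\theta_y$ be the first time $t\ge1$ at which a standard Gaussian random walk from $0$ is at least $y$. Uniformly in $y\ge0$,
\[
\sum_{t>N}\big|\P(\theta_y=t)-\P(\theta_y=t-1)\big|\le CN^{-1/6}.
\]
\end{lem}

\begin{proof}
The sum is at most $2\P(\theta_y\ge N)$. Embed the walk in a Brownian motion. Except with probability $O(1/N)$, the motion moves by less than $\log N$ during each of the first $N$ unit intervals. The reflection principle then gives $\P(\theta_y\ge N)\le C(y+\log N)/\sqrt N$. This settles the case $y\le N^{1/3}$.

For larger $y$ put $j=\lfloor\sqrt N\rfloor$, so that $\P(\theta_y\le j+1)=O(1/N)$. The positions at times $j$ and $j+1$ have laws within total variation distance $O(1/j)$. By the Markov property, so do $\theta_y-j$ and $\theta_y-j-1$.
\end{proof}

\subsection{Proof of the limit \eqref{eq:law}}

Put $N=\lfloor\eps^{-1/25}\rfloor$. In Steps 1--4 all expectations are conditional on $Z$, and $\rho=\rho(Z)$. The norm $\|\cdot\|_2$ is the $\ell^2$ norm of the coefficients, which equals the $L^2$ norm for the uniform law on the circle.

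\emph{Step 1: lower bounds on $p$ and $b$.} Given $\F_{-1}$, the potential $v[0]$ is Gaussian with standard deviation $\varsigma$. Its mean $\alpha r(v[-1])+\bar h[0]$ is at most $1+\varsigma$ w.o.p. For such a Gaussian, the density at $1$ is at least $c/\varsigma$ times the mass above $1$. Next, under \eqref{eq:good} there is at most one spike in $[0,N]$, and a spike in $[1,N]$ forces $1-N\delta\le v[0]<1$. Since $N\delta\to0$, these two observations give
\begin{equation}\label{eq:lower}
p\ge c\rho/\varsigma-\negl,\qquad b\ge cN\rho-\negl .
\end{equation}

\emph{Step 2: short lags.} Let $1\le k\le2N$. W.o.p.\ a neuron restarted at $0$ does not fire by time $2N$. So $F_k(0)\le\negl$, and $|F_k'(0)|\le\sqrt{F_k(0)}/\sigma\le\negl$ by integration by parts in $\xi[1]$. W.o.p.\ a neuron restarted at $1$ fires at most once by time $2N$, namely at the first $t\ge1$ with $V^1[t]\ge1$. The weight $\phi_\sigma(1-a)$ is $\F_0$-measurable and at most $1/\sigma$. Lemmas~\ref{lem:flip} and~\ref{lem:walk} therefore give
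\begin{equation}\label{eq:head}
\sum_{k=1}^{2N}|Q_k+p\,c_k|\lesssim\eps^{1/48}p+\negl .
\end{equation}

\emph{Step 3: long lags.} Let $E_0$ be the event $1-\varsigma\ell\sqrt N\le r(v[0])<1$. On $E_0$, Lemma~\ref{lem:walk} shows that w.o.p.\ the conditional probability of a spike within $\lceil N\ell^2\rceil$ steps is at least $1/10$. Hence $\P(E_0)\lesssim N\rho+\negl$. Outside $E_0$ there is w.o.p.\ no spike in $[1,2N]$, by \eqref{eq:good}, \eqref{eq:drift} and Gaussian tails.

Put $\Delta_t=\E[s[t]-s[t-1]\mid\F_0]$. Under \eqref{eq:good} there is at most one spike in $[1,2N]$. Lemmas~\ref{lem:walk} and~\ref{lem:smooth} thus give
\[
\sum_{N<t\le2N}\E|\Delta_t|\lesssim\big(N^{-1/6}+\eps^{1/48}\big)N\rho+\negl .
\]
So for some $t\le2N$, which may depend on $Z$, we have $\E|\Delta_t|\lesssim\eps^{1/150}\rho+\negl$.

We now use the truncation argument behind the level-one inequality \cite{odonnell}. If $|\Phi|\le1$ and $\Xi$ is a standard Gaussian, then $\E[\Phi\,\Xi]\le\ell\,\E|\Phi|+\negl$. Taking for $\Xi$ an arbitrary unit combination of noise variables gives
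\[
\Big(\sum_u\big(\E[\Phi\,\xi[u]]\big)^2\Big)^{1/2}\le\ell\,\E|\Phi|+\negl .
\]
For $k\ge t$, stationarity gives $\sigma(R_k-R_{k-1})=\E[\Delta_t\,\xi[t-k]]$, so we may apply this with $\Phi=\Delta_t$. Applied with $\Phi=s[0]$, it gives $\|R\|_2\lesssim\rho/\sigma+\negl$. Since $Q_k=R_k-R_{k-1}+\eps R_{k-1}$, we obtain
\[
\Big(\sum_{k>2N}Q_k^2\Big)^{1/2}\lesssim\eps^{1/150}\rho/\sigma+\negl\lesssim\eps^{1/150}p+\negl,
\]
where the last step uses \eqref{eq:lower} and $\varsigma\lesssim\sigma$. By \eqref{eq:SA}, $\sum_{k>2N}c_k\le CN^{-1/2}$. Together with \eqref{eq:head} this yields
\begin{equation}\label{eq:Rlim}
\big\|(1-\alpha z)\hat R-p\sqrt{1-z}\,\big\|_2\lesssim\eps^{1/150}p+\negl .
\end{equation}

\emph{Step 4: the backward pass.} If the reset is ignored, then $(1-\alpha z)\hat B=b$. If it is gated, then for $k\ge1$
\[
\alpha B_{k-1}-B_k=\alpha^k\,\E\big[\psi(v[0])\,\one\{\text{the last spike before time }0\text{ is at }-k\}\big].
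\]
These numbers lie in $[0,\rho\sup\psi]$ and add up to at most $b$. By \eqref{eq:lower}, in both cases
\begin{equation}\label{eq:Blim}
\big\|(1-\alpha z)\hat B-b\big\|_2\le\sqrt{b\rho\sup\psi}\le CN^{-1/2}b+\negl .
\end{equation}

\emph{Step 5: averaging over $Z$.} Combine \eqref{eq:Rlim} and \eqref{eq:Blim} by the Cauchy--Schwarz inequality on the circle, and take the expectation over $Z$. Since $p\le1/\sigma$ and $b\le\sup\psi$,
\[
\big\|\,|1-\alpha z|^2m_l-\E[pb]\sqrt{1-z}\,\big\|_{L^1}\lesssim\eps^{1/150}\,\E[pb]+\negl .
\]
By \eqref{eq:lower}, Jensen's inequality and Lemma~\ref{lem:reg}, $\E[pb]\ge c\bar\rho^2-\negl\ge c'\eps^2$. Dividing by $\E[pb]$ proves \eqref{eq:law}. \qed

\end{document}
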